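\documentclass[11pt, a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cP}{\xrightarrow{\,P\,}}
\newcommand{\cd}{\xrightarrow{\,d\,}}
\newcommand{\sj}{\sum_{j=1}^{m}}

\title{On tail trend estimation: a short proof by comparing order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extreme events may become more frequent while average conditions stay the same. De Haan, Klein Tank and Neves described such a change by one real parameter and obtained consistency and asymptotic normality for three estimators of it. This paper gives a short proof of their theorem under the same conditions. The difficult estimator counts exceedances of a random threshold. Its limit law is read off from a comparison of single order statistics, so that no empirical process and no separation of cases is needed. The proof also shows that this estimator has no asymptotic bias, which corrects one term in the original statement.
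\end{abstract}

\noindent{\scriptsize\textbf{KEY WORDS AND PHRASES:}} relative risk, intermediate order statistics, second order condition

\section{Introduction}\label{SecIntro}

A trend in heavy rainfall can be expressed through the factor by which the probability of exceeding a high level changes over time. Let $F_s$ be the distribution function at time $s\ge 0$ and $x^*$ the right endpoint of $F_0$. The model of \citet{dHKTN} is that, for some real $c$,
\begin{equation}\label{Trend}
\lim_{x\uparrow x^*}\frac{1-F_s(x)}{1-F_0(x)}=e^{cs}.
\end{equation}
In addition $F_0$ belongs to the domain of attraction of an extreme value distribution with index $\gamma\in\mathbb R$. With $U_s(t):=\inf\{x: 1-F_s(x)\le 1/t\}$, this says that for some positive function $a_0$
\begin{equation}\label{DOA}
\lim_{t\to\infty}t\bigl\{1-F_0\bigl(U_0(t)+x\,a_0(t)\bigr)\bigr\}=(1+\gamma x)^{-1/\gamma}\qquad\text{whenever }1+\gamma x>0.
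\end{equation}
Relation \eqref{DOA} is equivalent to the case $s=0$ of
\begin{equation}\label{ERV}
\lim_{t\to\infty}\frac{U_s(tx)-U_s(t)}{a_s(t)}=\frac{x^\gamma-1}{\gamma},\qquad x>0,
\end{equation}
and for $\gamma>0$ it entails $a_0(t)/U_0(t)\to\gamma$ \citep[Theorem 1.1.6 and Lemma 1.2.9]{dHF}. For $s>0$ we let $a_s$ be any positive function satisfying \eqref{ERV}. Here and below, formulas are extended by continuity when a parameter in a denominator vanishes.

The data are independent i.i.d.\ samples $X_1(s_j),\dots,X_n(s_j)$ from $F_{s_j}$, taken at times $0=s_0<s_1<\dots<s_m$, with order statistics $X_{1,n}(s_j)\le\dots\le X_{n,n}(s_j)$. Throughout, $k=k_n\to\infty$ and $k/n\to0$. From the $j$th sample one computes index estimators $\hat\gamma^+(s_j)$, $\hat\gamma(s_j)$ and a scale estimator $\hat a_{s_j}(n/k)$. The averages of the index estimators over $j=1,\dots,m$ are denoted by $\hat\gamma^+$ and $\hat\gamma$. The three estimators of $c$ are the following.

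\begin{description}
\item[(i)] For $\gamma>0$, from ratios of high quantiles:
\[
\hat c^{(1)}:=\frac{\sj s_jL_j}{\hat\gamma^+\sj s_j^2},\qquad L_j:=\log X_{n-k,n}(s_j)-\log X_{n-k,n}(0).
\]
\item[(ii)] For real $\gamma$, from differences of high quantiles:
\[
\hat c^{(2)}:=\frac{\sj s_j\,\varphi(\hat\gamma,V_j)}{\sj s_j^2},\qquad
V_j:=\frac{X_{n-k,n}(s_j)-X_{n-k,n}(0)}{\hat a_0(n/k)}.
\]
Here $\varphi(g,v):=g^{-1}\log(1+gv)=\int_0^v(1+gu)^{-1}du$, a smooth function on $\{1+gv>0\}$.
\item[(iii)] For real $\gamma$, from numbers of exceedances:
\[
\hat c^{(3)}:=\frac{\sj\log(N_j/k)}{\sj s_j},\qquad N_j:=\sum_{i=1}^n I_{\{X_i(s_j)>X_{n-k,n}(0)\}}.
\]
\end{description}
We put $\log0=-\infty$. The proofs show that all three estimators are well defined and finite with probability tending to one.

The main work in \citet{dHKTN} concerns $\hat c^{(3)}$. Since $N_j$ is an empirical tail evaluated at a random point, they approximate the whole tail empirical process by a Brownian motion. \citet{EdHZ}, \citet{JHS} and \citet{EFdHNZ} also treat counts of this kind through tail empirical processes. We use instead the identity
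\begin{equation}\label{Switch}
\{N_j\le l\}=\{X_{n-l,n}(s_j)\le X_{n-k,n}(0)\},\qquad l=0,1,\dots,n-1,
\end{equation}
which holds whether or not there are ties. Passing between counts and order statistics is an old device. It underlies the limit theory of order statistics \citep{Smirnov} and the control median test \citep{Mathisen,Gastwirth}. The point here is to apply it at a rank $l$ close to $ke^{cs_j}$. This has three advantages.
\begin{itemize}
\item The rank $l$ is not random, so the central limit theorem for one order statistic is enough.
\item The two order statistics in \eqref{Switch} have the same centre, up to and including the second order term. No bias has to be computed, and all values of the parameters are treated together.
\item A single normalization serves all samples. No second order theory for $F_s$, $s>0$, has to be developed.
\end{itemize}
For $\hat c^{(1)}$ and $\hat c^{(2)}$ the final step is a linearization, as it is in the original.

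Section \ref{SecResults} states the conditions and the theorem, and section \ref{SecProofs} contains the proofs. A standard uniformity property of the second order condition is proved in Appendix \ref{AppUnif} for completeness. Appendix \ref{AppAlt} describes the earlier arguments.

\section{Results}\label{SecResults}

The assumptions are those of \citet{dHKTN}. In particular the auxiliary estimators are consistent: $\hat\gamma^+(s_j)\cP\gamma$ (when $\gamma>0$), $\hat\gamma(s_j)\cP\gamma$ and $\hat a_{s_j}(n/k)/a_{s_j}(n/k)\cP1$.

\medskip
\noindent{\bf (i)} The limit law of $\hat c^{(1)}$, for $\gamma>0$, is obtained under the following condition.

\medskip
{\sc Condition A}\hspace{0.2cm} There are $\tilde\rho\le0$ and a function $\beta$ of constant sign, tending to zero, such that for all $x>0$ and all $j$, as $t\to\infty$,
\begin{equation}\label{CondA}
\frac{U_0(tx)/U_0(t)-x^\gamma}{\beta(t)}\to x^\gamma\,\frac{x^{\tilde\rho}-1}{\tilde\rho},
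\qquad
\frac{\log U_{s_j}(t)-\log U_0(t)-c\gamma s_j}{\beta(t)}\to\frac{e^{c\tilde\rho s_j}-1}{\tilde\rho}.
\end{equation}
Moreover $\sqrt k\,\beta(n/k)\to\lambda\in\mathbb R$.

\medskip
Under this condition the index estimator is required to satisfy, for $j=0,\dots,m$ and with a normal limit,
\begin{equation}\label{AuxA}
\sqrt k\,\Bigl(\hat\gamma^+(s_j)-\gamma,\ \log X_{n-k,n}(s_j)-\log U_{s_j}(n/k)\Bigr)\cd\bigl(\Gamma^+(s_j),B^+(s_j)\bigr).
\end{equation}

\noindent{\bf (ii)} For $\hat c^{(2)}$ and $\hat c^{(3)}$ the index $\gamma$ is arbitrary. Write
\[
H_{\gamma,\rho}(x):=\frac1\rho\Bigl(\frac{x^{\gamma+\rho}-1}{\gamma+\rho}-\frac{x^\gamma-1}{\gamma}\Bigr).
\]

{\sc Condition B}\hspace{0.2cm} There are $\rho\le0$ and a function $\alpha_0$ of constant sign, tending to zero, such that for all $x>0$ and all $j$, as $t\to\infty$,
\begin{align}
\frac{U_0(tx)-U_0(t)}{a_0(t)}&=\frac{x^\gamma-1}{\gamma}+\alpha_0(t)\bigl\{H_{\gamma,\rho}(x)+o(1)\bigr\},\label{B1}\\
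\frac{U_{s_j}(t)-U_0(t)}{a_0(t)}&=\frac{e^{c\gamma s_j}-1}{\gamma}+\alpha_0(t)\bigl\{H_{\gamma,\rho}(e^{cs_j})+o(1)\bigr\}.\label{B2}
\end{align}
Moreover $\sqrt k\,\alpha_0(n/k)\to\lambda\in\mathbb R$.

\medskip
Under this condition the estimators entering $\hat c^{(2)}$ are required to satisfy, for $j=0,\dots,m$ and with a normal limit,
\begin{equation}\label{AuxB}
\sqrt k\,\biggl(\hat\gamma(s_j)-\gamma,\ \frac{\hat a_{s_j}(n/k)}{a_{s_j}(n/k)}-1,\ \frac{X_{n-k,n}(s_j)-U_{s_j}(n/k)}{a_{s_j}(n/k)}\biggr)\cd\bigl(\Gamma(s_j),A(s_j),B(s_j)\bigr).
\end{equation}
Because the samples are independent, \eqref{AuxA} and \eqref{AuxB} hold jointly in $j$, with independent limit vectors.

\begin{thm}[\citealp{dHKTN}, Theorem 3, with the correction in Remark \ref{RemBias}]\label{ThmMain}
Assume \eqref{Trend} and \eqref{DOA}.
\begin{enumerate}
\item Let $\gamma>0$. Then $\hat c^{(1)}\cP c$. If Condition A holds, then
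\[
\sqrt k\,(\hat c^{(1)}-c)\cd
\frac{\sj s_j\Bigl\{B^+(s_j)-B^+(0)+\lambda\,\dfrac{e^{c\tilde\rho s_j}-1}{\tilde\rho}\Bigr\}}{\gamma\sj s_j^2}-\frac{c}{\gamma m}\sj\Gamma^+(s_j).
\]
\item Let $\gamma\in\mathbb R$. Then $\hat c^{(2)}\cP c$ and $\hat c^{(3)}\cP c$. If Condition B holds, then
\begin{multline*}
\sqrt k\,(\hat c^{(2)}-c)\cd\sj s_j\Bigl\{\frac{1-e^{-c\gamma s_j}-c\gamma s_j}{\gamma^2}\,\frac1m\sum_{i=1}^m\Gamma(s_i)+B(s_j)-e^{-c\gamma s_j}B(0)\\
-\frac{1-e^{-c\gamma s_j}}{\gamma}\,A(0)+\lambda e^{-c\gamma s_j}H_{\gamma,\rho}(e^{cs_j})\Bigr\}\Big/\sj s_j^2
\end{multline*}
and, with independent standard Brownian motions $W^{(s_0)},\dots,W^{(s_m)}$,
\begin{equation}\label{Lim3}
\sqrt k\,(\hat c^{(3)}-c)\cd\sj\bigl\{e^{-cs_j}W^{(s_j)}(e^{cs_j})-W^{(0)}(1)\bigr\}\Big/\sj s_j.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}\label{RemBias}
The original statement has an additional term $\lambda b_3(s_j)$ inside the braces in \eqref{Lim3}. It is given by four formulas, the first being $b_3(s)=-(e^{-cs\rho}+1)/\{\rho(\gamma+\rho)\}$ for $\rho<0$, $\gamma+\rho\neq0$. The correct value is $b_3=0$ in every case.

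That the printed term is wrong can be seen without our proof. Take $m=1$, $s_1=1$, $c=0$ and $F_s=F_0$, where $U_0(t)=\log t-1/t$, and let $k=\lfloor n^{2/3}\rfloor$. Condition B holds with $\gamma=0$, $\rho=-1$, $a_0(t)=1+1/t$, $\alpha_0(t)=-1/(1+t)$ and $\lambda=-1$. The printed limit is then normal with mean $2$. But \eqref{Switch}, symmetry and the continuity of $F_0$ give, for all $n\geq2$,
\[
P\{\hat c^{(3)}\le0\}=P\{X_{n-k,n}(1)\le X_{n-k,n}(0)\}=\tfrac12,
\]
so a normal limit must have mean $0$. Apart from this term, Theorem \ref{ThmMain} is the original statement. It covers $\rho=0$, $\lambda\ne0$ and discontinuous distribution functions.
\end{rem}

\section{Proofs}\label{SecProofs}

In this section $t:=n/k$, $\theta_j:=cs_j$ and $h(y):=(e^{\gamma y}-1)/\gamma$. All quantiles and order statistics are measured on the scale of time zero:
\[
D_j(y):=\frac{U_{s_j}(te^y)-U_0(t)}{a_0(t)},\qquad T_j(l):=\frac{X_{n-l,n}(s_j)-U_0(t)}{a_0(t)},\qquad j=0,\dots,m.
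\]
We may take $X_i(s_j)=U_{s_j}(\exp E_i(s_j))$ with independent standard exponential variables $E_i(s_j)$. Then
\[
T_j(l)=D_j\bigl(Y_j(l)\bigr),\qquad\text{where }Y_j(l):=E_{n-l,n}(s_j)-\log t.
\]
Smirnov's theorem says that $\sqrt l\,\{E_{n-l,n}-\log(n/l)\}$ is asymptotically standard normal when $l\to\infty$ and $l/n\to0$ (take logarithms in Corollary 2.2.2 of \citealp{dHF}). Hence
\begin{equation}\label{CLT}
\sqrt k\,\bigl\{Y_j(l)+\log(l/k)\bigr\}\cd e^{-y/2}Z_j\qquad\text{if }l/k\to e^y,
\end{equation}
where $Z_0,\dots,Z_m$ are independent and standard normal. By independence this holds jointly in $j$, also when $l$ and $y$ depend on $j$.

\subsubsection*{Proof of consistency}

We first show that
\begin{equation}\label{First}
D_j(y)\to h(y+\theta_j)\qquad\text{locally uniformly in }y\in\mathbb R.
\end{equation}
Let $y_n\to y$, fix $z\in\mathbb R$ and put $x_n:=U_0(t)+a_0(t)h(z)$. By \eqref{DOA}, $t\{1-F_0(x_n)\}\to e^{-z}$. Thus $x_n$ tends to $x^*$ from below, and \eqref{Trend} gives $t\{1-F_{s_j}(x_n)\}\to e^{\theta_j-z}$. Now the inequality $D_j(y_n)\le h(z)$ is equivalent to $t\{1-F_{s_j}(x_n)\}\le e^{-y_n}$. It is therefore eventually true if $z>y+\theta_j$ and eventually false if $z<y+\theta_j$. This proves \eqref{First}.

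From \eqref{CLT} and \eqref{First},
\begin{equation}\label{LLN}
T_j(l)\cP h(\theta_j-y)\qquad\text{if }l/k\to e^y.
\end{equation}
All three consistency statements follow from this relation.

\medskip\noindent{\bf (i)} For $\gamma>0$,
\[
\frac{X_{n-k,n}(s_j)}{U_0(t)}=1+\frac{a_0(t)}{U_0(t)}\,T_j(k)\cP1+\gamma h(\theta_j)=e^{\gamma\theta_j}.
\]
So $L_j\cP\gamma\theta_j$ and $\hat c^{(1)}\cP c$.

\medskip\noindent{\bf (ii)} We have $V_j=\{T_j(k)-T_0(k)\}\,a_0(t)/\hat a_0(t)\cP h(\theta_j)$ and $\varphi(\gamma,h(\theta_j))=\theta_j$. So $\hat c^{(2)}\cP c$.

\medskip\noindent{\bf (iii)} By \eqref{Switch},
\[
P\{\log(N_j/k)\le y\}=P\bigl\{T_j(\lfloor ke^y\rfloor)\le T_0(k)\bigr\}.
\]
By \eqref{LLN} this tends to $1$ for $y>\theta_j$ and to $0$ for $y<\theta_j$. So $\log(N_j/k)\cP\theta_j$ and $\hat c^{(3)}\cP c$.\qed

\bigskip
Condition B sharpens \eqref{First} as follows. Put $K(y):=H_{\gamma,\rho}(e^y)$ and $q:=a_0\alpha_0$.

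\begin{lem}\label{LemSecond}
Under Condition B, locally uniformly in $y\in\mathbb R$,
\[
D_j(y)=h(y+\theta_j)+\alpha_0(t)\bigl\{K(y+\theta_j)+o(1)\bigr\}.
\]
\end{lem}

\begin{proof}
Subtracting \eqref{B1} with $x=e^{\theta_j}$ from \eqref{B2} leaves
\[
U_{s_j}(u)=U_0(ue^{\theta_j})+o\bigl(q(u)\bigr),\qquad u\to\infty.
\]
Take $u=te^y$ and expand $U_0(te^{y+\theta_j})$ by \eqref{B1}. For bounded $y$ this expansion is uniform and $q(te^y)=O(q(t))$, by Appendix \ref{AppUnif}.
\end{proof}

\subsubsection*{Proof of asymptotic normality}

All limits below hold jointly in $j$. In (i) and (ii) they also hold jointly with \eqref{AuxA} and \eqref{AuxB}, respectively.

\medskip\noindent{\bf (i)} By \eqref{CondA} and \eqref{AuxA},
\[
\sqrt k\,(L_j-\gamma\theta_j)\cd B^+(s_j)-B^+(0)+\lambda\,\frac{e^{\tilde\rho\theta_j}-1}{\tilde\rho}.
\]
The stated limit follows from Slutsky's lemma and the identity
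\[
\hat\gamma^+\,(\hat c^{(1)}-c)=\frac{\sj s_j(L_j-\gamma\theta_j)}{\sj s_j^2}-c\,(\hat\gamma^+-\gamma).
\]

\noindent{\bf (ii)} Relations \eqref{ERV} and \eqref{First} give $a_{s_j}(t)/a_0(t)\sim\{D_j(1)-D_j(0)\}/h(1)\to e^{\gamma\theta_j}$. Hence $\sqrt k\,\{T_j(k)-D_j(0)\}\cd e^{\gamma\theta_j}B(s_j)$ by \eqref{AuxB}, while $\sqrt k\,\{D_j(0)-h(\theta_j)\}\to\lambda K(\theta_j)$ by \eqref{B2}. Since $V_j=\{T_j(k)-T_0(k)\}\,a_0(t)/\hat a_0(t)$, we get
\[
\sqrt k\,\{V_j-h(\theta_j)\}\cd e^{\gamma\theta_j}B(s_j)-B(0)+\lambda K(\theta_j)-h(\theta_j)A(0).
\]
At the point $(\gamma,h(\theta_j))$ the function $\varphi$ has value $\theta_j$ and gradient
\[
\Bigl(\frac{1-e^{-\gamma\theta_j}-\gamma\theta_j}{\gamma^2},\ e^{-\gamma\theta_j}\Bigr).
\]
The delta method, applied to $\sum_j s_j\varphi(\hat\gamma,V_j)$, gives the stated limit.

\medskip\noindent{\bf (iii)} Fix real numbers $x_1,\dots,x_m$, let $x_0:=0$, and choose the ranks
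\[
l_j:=\bigl\lfloor k\exp\bigl(\theta_j+x_j/\sqrt k\,\bigr)\bigr\rfloor,\qquad j=0,\dots,m.
\]
Thus $l_0=k$ and $\log(l_j/k)=\theta_j+x_j/\sqrt k+O(1/k)$. By \eqref{CLT} the variables $\eta_j:=Y_j(l_j)+\theta_j$ satisfy $\sqrt k\,\eta_j\cd e^{-\theta_j/2}Z_j-x_j$. As $\eta\to0$ we have $h(\eta)=\eta+O(\eta^2)$ and $K(\eta)\to0$, and $\sqrt k\,\alpha_0(t)$ is bounded. Lemma \ref{LemSecond} therefore gives
\[
\sqrt k\,T_j(l_j)=\sqrt k\,h(\eta_j)+\sqrt k\,\alpha_0(t)\{K(\eta_j)+o_P(1)\}=\sqrt k\,\eta_j+o_P(1).
\]
Using \eqref{Switch} we conclude that
\begin{align*}
P\bigl\{\sqrt k\,\bigl(\log(N_j/k)-\theta_j\bigr)\le x_j,\ 1\le j\le m\bigr\}
&=P\bigl\{T_j(l_j)\le T_0(l_0),\ 1\le j\le m\bigr\}\\
&\to P\bigl\{e^{-\theta_j/2}Z_j-Z_0\le x_j,\ 1\le j\le m\bigr\},
\end{align*}
the limit law being continuous. So the variables $\sqrt k\,(\log(N_j/k)-\theta_j)$ converge jointly to $e^{-\theta_j/2}Z_j-Z_0$. Sum over $j$ and divide by $\sum_j s_j$. Since we may take $Z_j=e^{-\theta_j/2}W^{(s_j)}(e^{\theta_j})$, this is \eqref{Lim3}.\qed

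\appendix

\section{An auxiliary result}\label{AppUnif}

The next lemma concerns $U_0$ alone and belongs to the standard theory of second order regular variation (\citealp{dHS}; \citealp[Appendix B.3]{dHF}). The direct proof below adapts the classical measure-theoretic proof of the uniform convergence theorem \citep[Section 1.2]{BGT}. Define the remainder $R$ by
\begin{equation}\label{DefR}
U_0(te^y)=U_0(t)+a_0(t)h(y)+q(t)\{K(y)+R(t,y)\},
\end{equation}
so that \eqref{B1} says that $R(t,y)\to0$ for each $y$ as $t\to\infty$.

\begin{lem}
Assume \eqref{B1}. If $t_n\to\infty$ and $(y_n)$ is bounded, then $R(t_n,y_n)\to0$ and $q(t_ne^{y_n})=O(q(t_n))$.
\end{lem}

\begin{proof}
It is enough to find, within any subsequence, a further one along which both assertions hold. From $K(y)=\int_0^ye^{\gamma v}\int_0^ve^{\rho w}\,dw\,dv$ and the definition of $h$ we get
\[
h(y+z)=h(y)+e^{\gamma y}h(z),\qquad K(y+z)=K(y)+K'(y)h(z)+e^{(\gamma+\rho)y}K(z).
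\]
Put $u_n:=t_ne^{y_n}$. Compute $U_0(u_ne^z)$ by \eqref{DefR} in two ways, directly from $t_n$ and by way of $u_n$. This gives, with $b_n$ not depending on $z$,
\begin{multline}\label{TwoWays}
q(t_n)R(t_n,y_n)+b_nh(z)+\bigl\{q(u_n)-e^{(\gamma+\rho)y_n}q(t_n)\bigr\}K(z)\\
=q(t_n)R(t_n,y_n+z)-q(u_n)R(u_n,z).
\end{multline}
The measurable functions $R(t_n,\cdot)$ tend to zero pointwise, hence in measure on bounded intervals. So do their translates $R(t_n,y_n+\cdot)$, and along a subsequence these tend to zero almost everywhere on $(0,1)$. For almost every $z\in(0,1)$ the right side of \eqref{TwoWays} is then $o(M_n)$, where $M_n:=|q(t_n)|+|q(u_n)|$.

The continuous functions $1,h,K$ are linearly independent on $(0,1)$, because $K'/h'$ is not constant. We can therefore pick three such $z$ for which the vectors $(1,h(z),K(z))$ are linearly independent. Solving the three equations shows that each of the three coefficients on the left of \eqref{TwoWays} is $o(M_n)$. The last coefficient gives $q(u_n)=O(q(t_n))$, and then the first gives $R(t_n,y_n)\to0$.
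\end{proof}

\section{Sketch of earlier approaches}\label{AppAlt}

\textbf{1.} \underline{The original proof}. \citet{dHKTN} translate \eqref{Trend} into quantile relations through a tail equivalence lemma and convergence of types, and prove consistency of $\hat c^{(3)}$ with characteristic functions. For its limit law they first derive a second order condition for each $U_s$. They then pass to modified location, scale and rate functions, expand the random threshold in that normalization, and insert it in the Brownian approximation of the tail empirical process. These steps rest on Corollary 2.3.7 and Theorems 2.4.2 and 5.1.2 of \citet{dHF}. They produce three bias terms, which are followed through four parameter regimes. None of these steps is used above.

\medskip\noindent
\textbf{2.} \underline{Other tail empirical process arguments}. \citet{EdHZ} and \citet{EFdHNZ} allow a nonparametric trend, and in the second paper spatial dependence. They count exceedances of a threshold taken from the pooled sample, and use weighted sequential tail empirical processes. \citet[Theorem 3]{JHS} study the two-sample statistic $N_1/k$ in a mixture model. They assume absolutely continuous distributions and a negligible error in the tail ratio, and invoke a limit theorem for the tail empirical process. For equal sample sizes their centred limit agrees with \eqref{Lim3} for $m=1$.

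\medskip\noindent
\textbf{3.} \underline{Coupling}. \citet{BDV} avoid tail processes in another way, by bounding the Wasserstein distance between the exceedances and an exact generalized Pareto sample. They apply this to the Hill, Weissman and probability weighted moment estimators. Those statistics depend on all the upper order statistics, whereas by \eqref{Switch} the event $\{N_j\le l\}$ involves only two.

\end{document}
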